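\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x^{\star}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innr}[1]{\langle#1\rangle}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gr}{\mathrm{grad}}
\newcommand{\px}{\mathrm{prox}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[theorem]
\newtheorem{remark}{Remark}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Sampling Stale Components More Often:\\ Faster Worst-Case Rates for Finite Sums and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast an average of $n$ smooth strongly convex functions with condition ratio $\kappa$ can be minimized when the sampling rule is part of the design. We give SAGA-type schemes that favor components whose table entries are stale. Their worst-case factor per $n$ oracle calls is $e^{-\lambda}$, where $\lambda(e^\lambda-1)$ equals $3n/(\kappa-1)$ for gradients and $4n/(\kappa-1)$ for proximal points. For all $n\ge5$ and $\kappa\ge2$, this strictly improves the guarantees of BS-SVRG, BS-SAGA and BS-Point-SAGA under the same oracles. We also prove lower bounds for arbitrary randomized methods. For fixed $\kappa$, a further scheme matches them: the optimal factor per $n$ calls is $\Theta(1/(n\log n))$ for both oracles. Whenever $n/\kappa\to\infty$, the optimal high-accuracy complexity is $(1+o(1))\,n\log(1/\epsilon)/\log(n/\kappa)$. When $\kappa/n\to\infty$, our bounds for the gradient oracle differ by a factor $2/\sqrt3$.
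\end{abstract}

\section{Introduction}

Consider the finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
with $L$-smooth and $\mu$-strongly convex components. Let $\xs$ be its solution and $\kappa=L/\mu$. Zhou, So and Cheng \cite{ZSC} sharpened the worst-case rates for \eqref{prob} by working with the shifted components
\[
h_i(x)=f_i(x)-f_i(\xs)-\innr{\nabla f_i(\xs),x-\xs}-\tfrac\mu2\norm{x-\xs}^2 .
\]
These are convex and $(L-\mu)$-smooth, so they obey the interpolation condition \cite{THG}
\begin{equation}\label{interp}
h_i(x)\ge h_i(y)+\innr{\nabla h_i(y),x-y}+\tfrac{1}{2(L-\mu)}\norm{\nabla h_i(x)-\nabla h_i(y)}^2 .
\end{equation}
Their schemes are BS-SVRG and BS-SAGA, which use gradients, and BS-Point-SAGA, which uses proximal points. The two SAGA variants draw indices independently, so some table entries stay stale for a long time. BS-SVRG avoids this by paying for full gradients, during which the iterate does not move.

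We instead let the probability of visiting a component grow with its staleness, and we shrink its stepsize in proportion. Call $n$ oracle calls a \emph{pass}, and put $\delta=(\kappa-1)/n$. The results are as follows.
\begin{itemize}
\item Clock-SAGA has per-pass factor $e^{-\lambda}$ with $\lambda(e^\lambda-1)=3/\delta$. This is strictly faster than the guarantee of BS-SAGA, and than that of BS-SVRG for every epoch length (Theorem~\ref{thm:grad}).
\item Clock-Point-SAGA has $\lambda(e^\lambda-1)=4/\delta$, which is strictly faster than the guarantee of BS-Point-SAGA (Theorem~\ref{thm:prox}). For each fixed $\delta$ and large $n$, no method with independent uniform indices attains this rate.
\item We give lower bounds with explicit constants for all randomized methods. The indices may be adaptive, and no span assumption is made (Theorem~\ref{thm:lower}).
\item For fixed $\kappa$, the optimal per-pass factor is $\Theta(1/(n\log n))$, and a third scheme, Queue-SAGA, attains it. For all $n\gg\kappa$ we determine the leading constant of the optimal complexity (Theorem~\ref{thm:main}).
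\end{itemize}

Section~\ref{sec:lemmas} develops the three lemmas behind the schemes. Sections~\ref{sec:grad} and~\ref{sec:prox} treat the two oracles. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:eval} compares the rates numerically.

\subsection{Notations and Definitions}

We assume $n\ge5$ and $\kappa\ge2$ throughout. Norms are Euclidean, logarithms are natural, and $[n]=\{1,\dots,n\}$. We write
\[
\ell=L-\mu,\qquad M=n\mu,\qquad G_i(x)=\nabla f_i(x)-\mu x .
\]
Thus $\delta=\ell/M$, $\nabla h_i(x)=G_i(x)-G_i(\xs)$ and $\sum_iG_i(\xs)=-M\xs$.

The oracles are those of \cite{ZSC}. The first-order oracle maps $(i,x)$ to $(f_i(x),\nabla f_i(x))$. The proximal point oracle takes in addition some $\alpha>0$, and it also returns $\px_i^\alpha(x)=\arg\min_y\{f_i(y)+\frac\alpha2\norm{y-x}^2\}$.

The \emph{relative error} of an output $\hat x$ is $\E\norm{\hat x-\xs}^2/\norm{x_0-\xs}^2$. A guarantee has \emph{exponent} $\nu$, or \emph{per-pass factor} $e^{-\nu}$, if it gives relative error $\epsilon$ within $(1+o(1))\frac n\nu\log\frac1\epsilon$ expected calls as $\epsilon\to0$. A larger exponent is better. The minimax error and the optimal exponent are
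\[
\Err_N=\sup_d\ \inf_{\text{methods}}\ \sup_{f_1,\dots,f_n,\,x_0}\frac{\E\norm{\hat x-\xs}^2}{\norm{x_0-\xs}^2},
\qquad
\Lambda=\liminf_{N\to\infty}\frac nN\log\frac1{\Err_N}.
\]
The infimum is over all randomized methods that know $n,L,\mu$ and make at most $N$ calls. A superscript indicates the oracle. Clearly $\Lambda^{\gr}\le\Lambda^{\px}$.

\subsection{Related Work}

For a single function, the Triple Momentum method \cite{TM} has factor $(1-1/\sqrt\kappa)^2$. ITEM \cite{ITEM} and the lower bound of Drori and Taylor \cite{DT} later gave the exact minimax error. Upadhyaya et al.\ \cite{ProxITEM} recently carried these rates over to composite objectives.

For finite sums, the order $O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ is attained by RPDG \cite{LZ}, Point-SAGA \cite{Defazio}, Katyusha \cite{Katyusha} and SSNM \cite{SSNM}, among others. The best published constants that we know of are those of \cite{ZSC}. Woodworth and Srebro \cite{WS} proved the lower bound $\Omega(n+\sqrt{n\kappa}\log\frac1\epsilon)$ for all randomized methods. The lower bounds in \cite{AB,LZ,HXZ} concern restricted classes of methods.

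The closest work for $n\gg\kappa$ is by Hannah et al.\ \cite{Hannah}. They showed that SVRG contracts by $O(\sqrt{\kappa/n})$ per epoch, whereas span methods with independent indices gain only a constant factor per pass. Their lower bound covers oblivious linear methods and leaves room for a per-pass factor of order $(\kappa/n)^2$. It therefore gives the order $n\log\frac1\epsilon/\log\frac n\kappa$ for that class, but not the constant.

Several of our tools come from elsewhere. Running a discrete method in continuous time with exponential waiting times is the continuized approach of Even et al.\ \cite{Even}. Block-dependent stepsizes appear in Valkonen \cite{Valkonen}, and adaptive probabilities in Csiba et al.\ \cite{Csiba}. Our probabilities depend only on the history of visits, so the whole schedule can be drawn in advance.

\section{Tackling Stale Gradients}\label{sec:lemmas}

As in SAGA \cite{SAGA}, we store estimates $u_i$ of $G_i(\xs)$. Let $\bar u$ be their average and $e_i=u_i-G_i(\xs)$ their errors. If the table were exact, $\xs$ would equal $-\bar u/\mu$. We let the iterate $z$ average this guess over a continuous time $t\ge1$:
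\begin{equation}\label{flow}
\frac{d}{dt}(tz)=-\frac{\bar u}{\mu},\qquad\text{that is,}\qquad \frac{dZ}{dt}=-\sum_ie_i\quad\text{for } Z=Mt(z-\xs).
\end{equation}
Component $i$ owns a clock that rings at rate $1/m_i$. At a ring we query $f_i$ and correct $z$ with stepsize $m_i/(Mt)$. The weight $m_i$ cancels the rate $1/m_i$, so the corrections offset the drift in \eqref{flow} whatever the $m_i$ are. We may therefore increase $m_i$ at each visit. A component that has waited long then has a comparatively small $m_i$, and it is likely to come next.

The first two lemmas quantify the gain from one visit. Appendix~\ref{app:lemmas} contains the proofs for this section.

\begin{lemma}[Gradient visit]\label{lem:grad}
Let $V_i(y,u)=\ell h_i(y)-\frac12\norm{\nabla h_i(y)}^2+\norm{u-G_i(\xs)}^2$. Given $y^-,u,z\in\R^d$ and $\tau\in[0,1]$, set
\[
\phi=y^--\tfrac1\ell(G_i(y^-)-u),\quad y=\tau z+(1-\tau)\phi,\quad \Delta=G_i(y)-u,\quad u^+=u+\tfrac{1+\tau}2\Delta .
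\]
Then
\[
0\le V_i(y,u^+)\le(1-\tau)\big(V_i(y^-,u)-\tfrac34\norm\Delta^2\big)+\tau\ell\innr{\nabla h_i(y),z-\xs}.
\]
\end{lemma}

\begin{lemma}[Proximal visit]\label{lem:prox}
If $z^++\eta G_i(z^+)=z+\eta u$ with $\eta>0$, then
\[
\norm{z^+-\xs}^2+(\eta^2+2\eta/\ell)\norm{\nabla h_i(z^+)}^2\le\norm{z-\xs+\eta(u-G_i(\xs))}^2 .
\]
\end{lemma}

\begin{remark}
The first two terms of $V_i$ form the Lyapunov term of \cite{RMM,ZSC}, taken here for one component. Using it as in the case $n=1$ would require the unknown vector $G_i(\xs)$. The relaxed table update supplies a substitute. Lemma~\ref{lem:prox} is the shifted firm non-expansiveness of \cite[Lemma~2]{ZSC} in another scaling.
\end{remark}

Both lemmas allow $m_i^2$ to grow by a multiple of $tm_i$ per visit. The third lemma counts the visits under this rule.

\begin{lemma}[Slowing clock]\label{lem:clock}
Let $0<\sigma\le n$, and let $\lambda>0$ solve $\lambda(e^\lambda-1)=4\sigma$. A clock starts at time $1$ with $m=\sqrt\sigma$ and rings at rate $1/m$. A ring at time $t$ replaces $m$ by $m^+=\sqrt{m^2+2\sigma tm}$. Then the number $N(S)$ of rings up to time $S\ge1$ satisfies
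\[
\lambda\,\E N(S)\le2\log S\qquad\text{and}\qquad(\log\sigma-1)\,\E N(S)\le2\log S+1 .
\]
The same bounds hold if $m$ is replaced by $\min\{m^+,nt\}$ instead.
\end{lemma}

\section{Schemes for the Incremental First-Order Oracle}\label{sec:grad}

The results of this section and the next are proved in Appendix~\ref{app:upper}.

\subsection{Clock-SAGA}

Algorithm~\ref{alg:clock} combines Lemmas~\ref{lem:grad} and~\ref{lem:clock}. Each occurrence of $E$ in it is a fresh exponential variable of mean $1$. Step~3 solves \eqref{flow} exactly, so there is no discretization error. With a heap and a running average, an iteration costs one oracle call and $O(d+\log n)$ operations. Like \cite{LZ,SSNM,ZSC}, the scheme keeps an anchor $\phi_i$ for each component.

\begin{algorithm}[ht]
\caption{Clock-SAGA}\label{alg:clock}
\begin{algorithmic}[1]
\REQUIRE Initial guess $x_0$, horizon $S\ge1$, and $\sigma=3/(4\delta)$.
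\STATE Set $t=1$, $z=x_0$. For all $i$, set $\phi_i=x_0$, $u_i=G_i(x_0)$, $m_i=\sqrt\sigma$, $t_i=1+m_iE$.
\WHILE{$\min_jt_j\le S$}
\STATE $i\gets\arg\min_jt_j$, \ $z\gets\big(tz-(t_i-t)\bar u/\mu\big)/t_i$, \ $t\gets t_i$.
\STATE $\eta\gets m_i/(Mt)$, \ $m^+\gets\sqrt{m_i^2+2\sigma tm_i}$.
\STATE $\tau\gets1-(m_i/m^+)^2$, \ $y\gets\tau z+(1-\tau)\phi_i$, \ $\Delta\gets G_i(y)-u_i$.
\STATE $z\gets z-\eta\Delta$, \ $u_i\gets u_i+\frac{1+\tau}2\Delta$, \ $\phi_i\gets y-\frac{1-\tau}{2\ell}\Delta$, \ $m_i\gets m^+$.
\STATE $t_i\gets t+m_iE$.
\ENDWHILE
\ENSURE $\big(tz-(S-t)\bar u/\mu\big)/S$.
\end{algorithmic}
\end{algorithm}

Let $y_i$ be the last point at which $f_i$ was queried. The analysis uses the Lyapunov function
\begin{equation}\label{lyap}
T(t)=\norm Z^2+\frac1{\sigma\delta}\sum_{i=1}^nm_i^2V_i,\qquad\text{where } V_i=V_i(y_i,u_i).
\end{equation}

\begin{theorem}\label{thm:grad}
Let $\lambda>0$ solve $\lambda(e^\lambda-1)=3n/(\kappa-1)$, and let $0<\epsilon\le1$. With $S=\sqrt{\kappa/\epsilon}$, Clock-SAGA has relative error at most $\epsilon$. Its expected number of oracle calls is at most
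\[
n+\frac n\lambda\log\frac\kappa\epsilon .
\]
Moreover, $\Lambda^{\gr}\ge\max\{\lambda,\ \log\frac{3}{4\delta}-1\}$.
\end{theorem}

\begin{proposition}[Comparison]\label{prop:grad}
This $\lambda$ is strictly larger than the exponent of BS-SAGA in \cite[Theorem~C.1]{ZSC}. It is also strictly larger than the exponent of BS-SVRG in \cite[Theorem~2]{ZSC}, for every epoch length and every admissible parameter choice.
\end{proposition}

For large $n$ and $\kappa\gg n$, the coefficient of $\log\frac1\epsilon$ is about $\sqrt{n\kappa/3}$, against $\sqrt{n\kappa/2}$ for BS-SAGA. In that regime the gain comes from Lemma~\ref{lem:grad}. The clocks matter most when $\kappa=O(n)$.

\subsection{Queue-SAGA}

For bounded $\kappa$, Theorem~\ref{thm:grad} gives the per-pass factor $O(1/n)$. Concentrating the visits on the stalest $O(n/\log n)$ components saves another logarithm. Fix an integer $1\le W<n$ and put
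\begin{equation}\label{probs}
\rho=\frac1{4W},\qquad
p_j=\begin{cases}2\rho,&2\le j\le W,\\[2pt] \frac\rho4(1-\frac\rho2)^{j-W-1},&W<j\le n,\end{cases}
\qquad p_1=1-\sum_{j\ge2}p_j .
\end{equation}
The terms with $j>W$ sum to at most $\frac12$, so $p_1\ge2\rho$.

\begin{algorithm}[ht]
\caption{Queue-SAGA}\label{alg:queue}
\begin{algorithmic}[1]
\REQUIRE Initial guess $x_0$, window $W$, iteration number $K$.
\STATE Set $z=x_0$ and $u_i=G_i(x_0)$ for all $i$. Place the components in a queue.
\FOR{$k=1,\dots,K$}
\STATE Draw a position $j$ with probability $p_j$. Let $i$ be the component at that position.
\STATE $x\gets(1-\rho)z-\rho\bar u/\mu$, \ $z\gets x-\frac{\rho}{Mp_j}(G_i(x)-u_i)$.
\STATE $u_i\gets G_i(x)$. Remove $i$ from the queue and append it at position $n$.
\ENDFOR
\ENSURE $z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:queue}
If $5300\,\delta^2\le\rho(1-\rho)^n$, then Queue-SAGA has relative error at most $(1+n\rho)(1-\rho)^K$ after $n+K$ calls. Consequently, once $n/\kappa^2$ exceeds an absolute constant,
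\[
\Lambda^{\gr}\ge\log\frac n{\kappa^2}+\log\log\frac n{\kappa^2}-10 .
\]
\end{theorem}

The numerical constants are not optimized. The purpose of this scheme is to show that the $\log\log$ term in Section~\ref{sec:lower} cannot be removed.

\section{A Scheme for the Incremental Proximal Point Oracle}\label{sec:prox}

\emph{Clock-Point-SAGA} is Algorithm~\ref{alg:clock} with $\sigma=1/\delta$, without anchors, and with Steps 5 and 6 replaced by
\[
v\gets z+\eta u_i,\qquad z\gets\px_i^{1/\eta-\mu}\Big(\frac v{1-\eta\mu}\Big),\qquad u_i\gets\frac{v-z}\eta,\qquad m_i\gets\min\{m^+,nt\}.
\]
The cap on $m_i$ ensures $\eta\mu<1$, so the proximal parameter is positive. The Lyapunov function is \eqref{lyap} with $V_i=\norm{e_i}^2$.

\begin{theorem}\label{thm:prox}
Let $\lambda>0$ solve $\lambda(e^\lambda-1)=4n/(\kappa-1)$, and let $0<\epsilon\le1$. With $S=\sqrt{\kappa/\epsilon}$, Clock-Point-SAGA has relative error at most $\epsilon$ and makes at most $n+\frac n\lambda\log\frac\kappa\epsilon$ calls in expectation. Moreover, $\Lambda^{\px}\ge\lambda$.
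\end{theorem}

\begin{proposition}[Comparison]\label{prop:prox}
This $\lambda$ is strictly larger than the exponent of BS-Point-SAGA in \cite[Theorem~3]{ZSC}.
\end{proposition}

As $n\to\infty$ with $\delta$ fixed, the exponent $\nu$ of BS-Point-SAGA tends to the positive root of $\nu^2/(1-\nu)=4/\delta$, which is below $1$. The ratio $\lambda/\nu$ is then about $1.65$ at $\delta=1$. It is unbounded as $\delta\to0$, and it tends to $1$ as $\delta\to\infty$.

\section{The Tightness of the Rates}\label{sec:lower}

We now bound what any sampling rule can achieve. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Define $a\in(0,1)$ and $\bar\rho>0$ by
\[
\frac{(1+a)^2}{4a}=\Big(1+\frac1\delta\Big)\Big(1+\frac1{(n-1)\delta}\Big),\qquad \frac a{n-1}\sum_{k=1}^{n-1}e^{\bar\rho k}=1 .
\]
Then for every $N\ge1$,
\[
\textup{(a)}\quad\Err_N^{\gr}\ge\Err_N^{\px}\ge e^{-\bar\rho(N+n)},\qquad\qquad
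\textup{(b)}\quad\Err_N^{\gr}\ge\Big(1-\frac1{\sqrt{1+\delta}}\Big)^{2N/n}.
\]
\end{theorem}

\begin{remark}
Part (b) places one copy of the Drori--Taylor function \cite{DT} in each component, using the block construction of \cite{AB,LZ}. Part (a) needs a different instance. Earlier constructions distribute the links of a chain among the components \cite{WS,HXZ}. We use a tree that contains a branch for every order of the components. Whichever order a method follows, some branches keep waiting almost a full pass for their next link, and these branches dominate the error.
\end{remark}

Putting the upper and lower bounds together gives our main conclusion.

\begin{theorem}\label{thm:main}
The optimal exponents over all randomized methods satisfy the following.
\begin{enumerate}
\item[\textup{(i)}] For each fixed $\kappa\ge2$, both $\Lambda^{\gr}$ and $\Lambda^{\px}$ equal $\log n+\log\log n+O(1)$ as $n\to\infty$. Equivalently, the optimal per-pass factor is $\Theta(1/(n\log n))$.
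\item[\textup{(ii)}] There is an absolute constant $C$ such that, whenever $n\ge3\kappa$,
\[
\log\frac n\kappa-2\le\Lambda^{\gr}\le\Lambda^{\px}\le\log\frac n\kappa+\log\log\frac n\kappa+C .
\]
\item[\textup{(iii)}] As $\kappa/n\to\infty$, we have $(\sqrt3-o(1))\sqrt{n/\kappa}\le\Lambda^{\gr}\le(2+o(1))\sqrt{n/\kappa}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The leading term in (ii) is also within reach of BS-SVRG. With epochs of length about $n/\log\frac n\kappa$, the guarantee of \cite{ZSC} yields a per-pass factor of order $\frac\kappa n\log^2\frac n\kappa$. Part (ii) proves that this leading term is optimal and removes the factor $\log^2\frac n\kappa$. In (i), the saving is of order $\log^3n$ per pass.
\end{remark}

\begin{remark}\label{rem:iid}
Dependent sampling is necessary for Theorem~\ref{thm:prox}. If the indices after an initial pass are independent and uniform, the same tree limits the exponent to $-n\log(1-\frac{1-a}n)$. As $n\to\infty$ with $\delta$ fixed, this tends to the positive root of $\nu^2/(1-\nu)=4/\delta$. That root is smaller than $\lambda$, because $e^\nu-1<\nu/(1-\nu)$ on $(0,1)$.
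\end{remark}

\section{Rate Evaluations}\label{sec:eval}

Table~\ref{tab} evaluates the guarantees numerically; it does not report experiments. The rows for BS-SAGA and BS-Point-SAGA solve $\nu^2/(1-\nu)=2/\delta$ and $\nu^2/(1-\nu)=4/\delta$. For BS-SVRG we charge only $n+m$ calls for an epoch of length $m$ and optimize over $m$, which gives $1/\nu=\min_{s>0}\{1/s+\delta(e^s-1)/2\}$.

\begin{table}[ht]
\centering
\begin{tabular}{llccccc}
\hline
Oracle & $\delta=(\kappa-1)/n$ & $0.01$ & $0.1$ & $1$ & $10$ & $100$\\
\hline
Gradient & BS-SVRG & 2.33 & 1.24 & 0.543 & 0.202 & 0.068\\
 & BS-SAGA & 0.995 & 0.954 & 0.732 & 0.358 & 0.132\\
 & Clock-SAGA & \textbf{4.27} & \textbf{2.55} & \textbf{1.23} & \textbf{0.483} & \textbf{0.166}\\
 & Limit from Theorem~\ref{thm:lower} & 8.09 & 5.43 & 2.46 & 0.718 & 0.210\\
\hline
Proximal & BS-Point-SAGA & 0.998 & 0.976 & 0.828 & 0.463 & 0.181\\
 & Clock-Point-SAGA & \textbf{4.50} & \textbf{2.75} & \textbf{1.37} & \textbf{0.548} & \textbf{0.191}\\
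 & Limit from Theorem~\ref{thm:lower} & 8.09 & 5.43 & 2.88 & 1.14 & 0.387\\
\hline
\end{tabular}
\caption{Worst-case exponents as $n\to\infty$ with $\delta$ fixed. Larger is faster.}\label{tab}
\end{table}

\section{Conclusion}

Sampling by staleness improves the finite-sum rates of \cite{ZSC} for both oracles. Together with the tree instance, it determines the optimal per-pass factor up to a constant for fixed $\kappa$, and the optimal leading constant for all $n\gg\kappa$.

The analysis leaves two gaps. For unbounded $\kappa\ll n$, the per-pass factor is known only up to a factor of at most $O(\log\frac n\kappa)$. For $\kappa\gtrsim n$, we have not determined the optimal constant. The schemes also store $O(nd)$ numbers, as BS-SAGA and BS-Point-SAGA do, whereas BS-SVRG can run in $O(d)$ memory. Finally, they require $L$ and $\mu$, and the lower bounds need a dimension that grows with $N$.

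\appendix

\section{Proofs of the technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:grad}}

Write $\Psi=\ell h_i-\frac12\norm{\nabla h_i}^2$, $g=\nabla h_i(y)$, $g^-=\nabla h_i(y^-)$ and $e=u-G_i(\xs)$. Then $g=e+\Delta$ and $\ell y^--g^-=\ell\phi-e$. Since $h_i$ and $\nabla h_i$ vanish at $\xs$, condition \eqref{interp} gives $\Psi\ge0$, and hence $V_i\ge0$. Applied to the pairs $(y^-,y)$ and $(\xs,y)$, it gives
\[
\Psi(y)\le\Psi(y^-)+\innr{g,\ell(y-\phi)+e}-\norm g^2,\qquad \Psi(y)\le\ell\innr{g,y-\xs}-\norm g^2 .
\]
Adding these with weights $1-\tau$ and $\tau$ yields
\[
\Psi(y)\le(1-\tau)\big(\Psi(y^-)+\innr{g,e}\big)+\tau\ell\innr{g,z-\xs}-\norm g^2 .
\]
The new table error is $g-\frac{1-\tau}2\Delta$. Its squared norm is $\norm g^2-(1-\tau)\innr{g,\Delta}+\frac{(1-\tau)^2}4\norm\Delta^2$. We add this and use $\innr{g,e-\Delta}=\norm e^2-\norm\Delta^2$ to obtain
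\[
V_i(y,u^+)\le(1-\tau)\big(V_i(y^-,u)-\tfrac{3+\tau}4\norm\Delta^2\big)+\tau\ell\innr{g,z-\xs},
\]
which implies the claim. \qed

\subsection{Proof of Lemma~\ref{lem:prox}}

The hypothesis reads $z^+-\xs+\eta\nabla h_i(z^+)=z-\xs+\eta(u-G_i(\xs))$. Take squared norms. Adding \eqref{interp} for $(z^+,\xs)$ and for $(\xs,z^+)$ bounds the cross term by $\innr{\nabla h_i(z^+),z^+-\xs}\ge\norm{\nabla h_i(z^+)}^2/\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}

In both versions $m$ is nondecreasing. In the capped version this holds because $m(1)\le n$, so that $m(t)\le nt$ at all times. The rate is thus at most $1/\sqrt\sigma$, and $\E N(S)<\infty$.

Let $s_1<s_2<\cdots$ be the ring times and $s_0=1$. Put
\[
r_k=\frac{s_k}{m(s_k-)},\qquad y_k=2\log\frac{m(s_k)}{m(s_k-)}\ge0 .
\]
The sums below run over $k\le N(S)$. For a nonnegative predictable process $H$, the compensation formula states that $\E\sum H(s_k)=\E\int_1^SH(t)\,dt/m(t)$. Taking $H=2m(t-)/t$ gives the first relation in \eqref{two}. Taking $H=2\sigma t\,m(t-)$ gives $\E m(S)^2\le\sigma S^2$. Since $\sum y_k=\log(m(S)^2/\sigma)$, Jensen's inequality gives the second:
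\begin{equation}\label{two}
\E\sum\frac2{r_k}=2\log S,\qquad\E\sum y_k\le2\log S .
\end{equation}

\emph{First bound.} Let $c=\lambda/(1-e^{-\lambda})$. By \eqref{two}, it suffices to show that every ring satisfies
\begin{equation}\label{tangent}
2/r+cy\ge(1+c)\lambda .
\end{equation}
If the cap is inactive, then $2/r=4\sigma/(e^y-1)$. This is a convex function of $y>0$, with value $\lambda$ and slope $-c$ at $y=\lambda$. Its tangent inequality is \eqref{tangent}.

If the cap is active, then $2/r=2ne^{-y/2}$. Minimizing over $y\in\R$ gives $2/r+cy\ge2c+2c\log(n/c)$. This is at least $c(1+\lambda)\ge(1+c)\lambda$, provided that $n\ge ce^{(\lambda-1)/2}$. The right side of this condition increases with $\lambda$ and is below $4.9$ at $\lambda=2.3$. So $n\ge5$ settles the case $\lambda\le2.3$. For $\lambda\ge2.3$ we have $e^{(\lambda+1)/2}(1-e^{-\lambda})^2>4$, and therefore
\[
n\ge\sigma=\tfrac c4e^\lambda(1-e^{-\lambda})^2\ge ce^{(\lambda-1)/2}.
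\]

\emph{Second bound.} Either $y_k=\log(1+2\sigma r_k)$ or $y_k=2\log(nr_k)\ge0$. In both cases $y_k\ge\log(\sigma r_k)$. Also $r_k\ge E_k$, where the variables $E_k=(s_k-s_{k-1})/m(s_k-)$ are independent standard exponentials. Hence
\[
\sum y_k\ge N(S)\log\sigma+\sum_{k=1}^{N(S)+1}\min\{\log E_k,0\}.
\]
The index $N(S)+1$ is a stopping time for $(E_k)$, and $\E\min\{\log E_k,0\}\ge\int_0^1\log x\,dx=-1$. Wald's identity and \eqref{two} finish the proof. \qed

\section{Proofs for Sections~\ref{sec:grad} and~\ref{sec:prox}}\label{app:upper}

\subsection{Proof of Theorems~\ref{thm:grad} and~\ref{thm:prox}}

Consider a ring of clock $i$ at time $t$. Let $m=m_i$, $e=e_i$, $V=V_i$ and $Z$ denote the values just before the query. We claim that
\begin{equation}\label{jump}
T(t)-T(t-)\le2m\innr{Z,e}.
\end{equation}

In Clock-SAGA, the relation $\phi_i=y_i-(G_i(y_i)-u_i)/\ell$ holds initially and is preserved by Step~6. So Lemma~\ref{lem:grad} applies. Multiply it by $\frac43(m^+)^2$, and use $(1-\tau)(m^+)^2=m^2$ and $\frac43\tau(m^+)^2\ell=2mMt$. This gives
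\[
\tfrac43(m^+)^2V^+\le\tfrac43m^2V-m^2\norm\Delta^2+2m\innr{e+\Delta,Z}.
\]
Adding $\norm{Z^+}^2=\norm{Z-m\Delta}^2$ proves \eqref{jump}.

In Clock-Point-SAGA, the optimality condition of the proximal step is $z^++\eta G_i(z^+)=z+\eta u_i$. In particular $e^+=\nabla h_i(z^+)$. Lemma~\ref{lem:prox}, multiplied by $(Mt)^2$, becomes
\[
\norm{Z^+}^2+(m^+)^2\norm{e^+}^2\le\norm{Z+me}^2 .
\]
This proves \eqref{jump}, since the cap can only decrease $T$.

Between rings, \eqref{flow} gives $dT=-2\sum_i\innr{Z,e_i}\,dt$. Let $N_i$ count the rings of clock $i$. Then
\[
0\le T(s)\le T(1)+\sum_i\int_1^s2m_i\innr{Z,e_i}\Big(dN_i-\frac{dt}{m_i}\Big),
\]
where the integrands are evaluated at $t-$. In the filtration generated by the past rings, $N_i$ has intensity $1/m_i(t-)$. The right side is thus a nonnegative local martingale, hence a supermartingale. Therefore $\E T(S)\le T(1)$.

Initially $m_i^2=\sigma$, and $V_i\le\ell^2\norm{x_0-\xs}^2$ by the $\ell$-smoothness of $h_i$. So
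\[
T(1)\le(M^2+n\ell^2/\delta)\norm{x_0-\xs}^2=M^2\kappa\norm{x_0-\xs}^2 .
\]
Since $T(S)\ge M^2S^2\norm{z(S)-\xs}^2$, the relative error is at most $\kappa/S^2$. The number of calls is $n+\sum_iN_i(S)$. Lemma~\ref{lem:clock} bounds its mean as claimed; the lemma applies because $\sigma\le1/\delta\le n$.

It remains to pass to a fixed budget $N$. Let $\nu$ be $\lambda$, or $\log\sigma-1$ if that is positive. For large $N$, choose $S$ with $2\log S+1=\nu(N-n)/n$. The expected number of calls is then at most $N$. By Markov's inequality, there are at most $N$ calls with probability at least $1/(N+1)$. The ring times do not depend on the functions, so we may draw them in advance conditionally on this event. This multiplies the error bound by at most $N+1$. Hence $\Err_N\le(N+1)\kappa\,e^{1-\nu(N-n)/n}$ and $\Lambda\ge\nu$. \qed

\subsection{Proof of Propositions~\ref{prop:grad} and~\ref{prop:prox}}

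Let $k=\kappa-1\ge1$ and $q=\alpha/\mu$, where $\alpha$ is the parameter in \cite{ZSC}. The map $\nu\mapsto\nu(e^\nu-1)$ is increasing, so it suffices to bound its value at each of the earlier exponents.

\emph{BS-SAGA ($j=1$) and BS-Point-SAGA ($j=2$).} Their guaranteed factor per call is $(1+1/q)^{-2}$, where
\[
(1+1/q)^2(1-\tau/n)=1,\qquad\tau=\frac{j(q+1)}{k+j(q+1)} .
\]
So $\nu=2n\log(1+1/q)$, $\tau=n(1-e^{-\nu/n})$ and $1/(q+1)=1-e^{-\nu/(2n)}$. The inequality $1-e^{-x}\ge x/(1+x)$ gives $1/\tau\le1/\nu+1/n$ and $q+1\le(2n+\nu)/\nu$. Since $k/(j(q+1))=1/\tau-1$, we get
\[
\frac{k\nu}{2jn}\le\Big(1+\frac\nu{2n}\Big)\Big(\frac1\nu-1+\frac1n\Big)\le\frac1\nu-1+\frac3{2n}<\frac1\nu-\frac12<\frac1{e^\nu-1}.
\]
Thus $\nu(e^\nu-1)<2j/\delta$, as required.

\emph{BS-SVRG.} An epoch of length $m$ costs at least $n+m$ calls. Its guaranteed factor is $e^{-s}$ with $s=2m\log(1+1/q)$, provided that some $\tau\in(0,1)$ satisfies
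\[
e^s(1-\tau)\le1,\qquad4\big(q+1-(q+\kappa)\tau\big)^2\le(1+\tau)^2(1-\tau).
\]
Put $A=1/(1-\tau)\ge e^s$. The second constraint implies $(q+1)(1-\tau)-k\tau\ge-\sqrt{1-\tau}$, that is,
\begin{equation}\label{svrg}
k(A-1)\le q+1+\sqrt A .
\end{equation}
The exponent is at most $\nu=s/b$ with $b=1+m/n$. Suppose that $\nu(e^\nu-1)\ge3n/k$. Since $e^{b\nu}-1\ge b(e^\nu-1)$,
\begin{equation}\label{svrg2}
ks(A-1)\ge3nb^2\ge\max\{12m,15\}.
\end{equation}
Hence $q\le2m/s\le k(A-1)/6$. Now \eqref{svrg} gives $k(\sqrt A-1)\le1.2$, so $\sqrt A\le2.2$. It follows that $ks(A-1)\le(2\log2.2)(1.2)(3.2)<7$, which contradicts \eqref{svrg2}. \qed

\subsection{Proof of Theorem~\ref{thm:queue}}

Let $\eta_j=\rho/(Mp_j)$ and $q_j=\sum_{k\ge j}p_k$. For $j>W$, \eqref{probs} gives $q_j\le\frac12(1-\frac\rho2)^{j-W-1}$. In particular $\sum_{j>W}q_j\le1/\rho$. Define nondecreasing weights by
\[
b_0=\dots=b_W=64/M^2,\qquad b_{j-1}=\big(1-\rho(1+2q_j)\big)b_j\quad(j>W).
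\]
They satisfy
\begin{equation}\label{weights}
4\eta_j^2\le b_j\quad\text{for all }j,\qquad\tfrac32b_n\ell^2\le\rho .
\end{equation}
For $j\le W$, the first bound follows from $\eta_j\le1/(2M)$. For $j>W$, it follows from $b_j\ge b_W(1-\rho)^{W-j}$ and $(1-\frac\rho2)^2\ge1-\rho$. For the second bound, $\rho\le\frac14$ and $q_j\le\frac12$ imply $1-\rho(1+2q_j)\ge(1-\rho)e^{-4\rho q_j}$. So $b_n\le64e^4(1-\rho)^{-n}/M^2$, and the hypothesis applies because $96e^4<5300$.

Label the components by their current positions, and let $T=\norm{z-\xs}^2+\sum_jb_j\norm{e_j}^2$. Write $X=x-\xs$, $g_j=\nabla h_j(x)$ and $\bar e=\frac1M\sum_je_j$. Step~4 gives $X=(1-\rho)(z-\xs)-\rho\bar e$. Hence
\[
\norm X^2+2\rho\innr{\bar e,X}=2(1-\rho)\innr{z-\xs,X}-\norm X^2\le(1-\rho)\norm{z-\xs}^2-\rho\norm X^2 .
\]
With probability $p_j$ we have $z^+-\xs=X-\eta_j(g_j-e_j)$. Since $\innr{g_j,X}\ge0$,
\[
\E\norm{z^+-\xs}^2\le(1-\rho)\norm{z-\xs}^2-\rho\norm X^2+2\sum_jp_j\eta_j^2\big(\norm{g_j}^2+\norm{e_j}^2\big).
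\]

The sampled component enters position $n$ with error $g_j$, and $\norm{g_j}\le\ell\norm X$. By \eqref{weights}, the terms of $\E T^+$ that contain the $g_j$ sum to at most $\frac32b_n\ell^2\norm X^2\le\rho\norm X^2$.

The component at position $j$ advances with probability $1-q_j$, and it stays in place unsampled with probability $q_j-p_j$. The coefficient of $\norm{e_j}^2$ is therefore
\[
(1-q_j)b_{j-1}+(q_j-p_j)b_j+2p_j\eta_j^2\le b_j-(1-q_j)(b_j-b_{j-1})-\tfrac12p_jb_j\le(1-\rho)b_j .
\]
The last step uses $p_j\ge2\rho$ if $j\le W$, and $(1-q_j)(1+2q_j)\ge1$ if $j>W$. Thus $\E T^+\le(1-\rho)T$. Initially $T\le(1+nb_n\ell^2)\norm{x_0-\xs}^2\le(1+n\rho)\norm{x_0-\xs}^2$. This proves the error bound.

Finally, let $B=n/\kappa^2$, $\nu=\log B+\log\log B-9$ and $W=\lceil n/(4\nu)\rceil$. As $B\to\infty$, we have $\nu^2/n\le\nu^2/B\to0$. So $n\rho=\nu+o(1)$ and $\rho(1-\rho)^n=(1+o(1))e^9/(nB)$. Since $\delta^2\le1/(nB)$ and $e^9>8000$, the hypothesis holds for large $B$. Then $\Lambda^{\gr}\ge n\rho\ge\nu-1$. \qed

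\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Hiding coordinates from arbitrary methods}

We use random rotations and flat regions in the manner of \cite{WS}. The version below allows unbounded queries and loses no constant factor.

Fix $N$. A \emph{history} $\omega$ is a word over $[n]$ of length at most $N$, and $\omega i$ is $\omega$ followed by $i$. A \emph{hidden instance} consists of a finite set $\W$, a number $\varepsilon>0$, and the following data.
\begin{itemize}
\item Convex Lipschitz functions $\psi_1,\dots,\psi_n$ on $\R^\W$, a vector $\xi\ne0$, and vectors $g_i\in\partial\psi_i(\xi-g_i/\ell)$ with $\sum_ig_i=-M\xi$.
\item Sets $D_\omega\subseteq\W$ with $D_\emptyset=\emptyset$ and $D_\omega\subseteq D_{\omega i}$.
\item Convex Lipschitz functions $\psi_{\omega,i}\le\psi_i$ that depend only on the coordinates in $D_{\omega i}$.
\end{itemize}
Let $\mathrm{Lip}_w$ denote the Lipschitz constant in coordinate $w$. We consider two conditions.
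\begin{itemize}
\item[(P)] $\psi_{\omega,i}(p)=\psi_i(p)$ whenever $|p_w|\le\varepsilon$ for all $w\notin D_{\omega i}$.
\item[(G)] The same, but only for those $p$ that also satisfy $|p_w|\le\varepsilon+\mathrm{Lip}_w(\psi_{\omega,i})/\ell$ for all $w\in D_{\omega i}\setminus D_\omega$.
\end{itemize}

\begin{lemma}[Hidden mass]\label{lem:hide}
Let $H(\omega)=\sum_{w\notin D_\omega}\xi_w^2/\norm\xi^2$. Then $\min_{|\omega|=N}H(\omega)$ is a lower bound on $\Err_N^{\px}$ under \textup{(P)}, and on $\Err_N^{\gr}$ under \textup{(G)}. For methods whose index word is drawn in advance from a given law, the minimum may be replaced by $\E H(\omega)$.
\end{lemma}

\begin{proof}
\emph{The instance.} Let $U\in\R^{d\times\W}$ be a uniformly random matrix with orthonormal columns $U_w$. Let $\Gamma>0$ bound the Lipschitz constants of all the $\psi_i$ and $\psi_{\omega,i}$, and their absolute values at $0$. For each such function $\psi$, put
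\[
\hat\psi(p)=\max\{\psi(U^\top p),\ 2\Gamma(\norm p-R)\}.
\]
Choose $R\ge1$ so large that, for each $i$, the first term of $\hat\psi_i$ is the larger one at $U(\xi-g_i/\ell)$. When $\norm p\ge R'=2R+1$, the second term attains the maximum for every $\psi$. None of these constants depends on $d$. Set $x_0=0$ and
\[
f_i(x)=\frac\mu2\norm x^2+\min_p\Big\{\hat\psi_i(p)+\frac\ell2\norm{x-p}^2\Big\}.
\]
The minimum is a Moreau envelope, so $f_i$ is $L$-smooth and $\mu$-strongly convex. At $x=U\xi$ the minimizer is $p=U(\xi-g_i/\ell)$, which gives $\nabla f_i(U\xi)=U(\mu\xi+g_i)$. Hence $\xs=U\xi$.

\emph{A surrogate oracle.} The value and gradient of $f_i$ come from the minimization over $p$ above. Its proximal point comes from a joint minimization over $p$ and the proximal variable. Both problems are strongly convex and contain $\hat\psi_i(p)$ as a summand. After history $\omega$, the surrogate oracle solves them with $\hat\psi_{\omega,i}$ in place of $\hat\psi_i$. Since $\hat\psi_{\omega,i}\le\hat\psi_i$, its answer is the true one whenever its minimizers $p$ satisfy
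\begin{equation}\label{agree}
\hat\psi_{\omega,i}(p)=\hat\psi_i(p).
\end{equation}

Fix the random seed of the method and run it against the surrogate. We may assume that it makes exactly $N$ calls. We may also assume $\norm{\hat x}\le\norm\xi$, because projecting onto this ball does not increase the error. Expose the columns in $D_{\omega i}$ when index $i$ is queried after history $\omega$. By induction, the run so far is a function of the exposed columns. Given these, the other columns form a uniform orthonormal frame in their orthogonal complement. So if $v$ is determined by the exposed columns and $U_w$ is unexposed, then $\innr{v,U_w}$ has conditional mean $0$ and variance at most $\norm v^2/(d-|\W|)$.

By Chebyshev's inequality and a union bound, with probability $1-O(1/d)$ the following hold at every call.
\begin{itemize}
\item Each surrogate minimizer $p$ with $\norm p\le R'$ has $|\innr{p,U_w}|\le\varepsilon$ for all $w\notin D_{\omega i}$.
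\item If the query has $\norm x\le R'+2\Gamma/\ell$, then $|\innr{x,U_w}|\le\varepsilon$ for all $w\notin D_\omega$.
\end{itemize}
We check \eqref{agree} on this event. It is automatic if $\norm p>R'$. Otherwise, under (P), it follows from the first item. Under (G), only the first minimization occurs. Its optimality condition is
\[
\ell(x-p)=\theta Us+\theta'p,\qquad s\in\partial\psi_{\omega,i}(U^\top p),\quad\theta\in[0,1],\quad\theta'\ge0,
\]
where we use that the radial term is inactive at $p=0$. As $\hat\psi_{\omega,i}$ is $2\Gamma$-Lipschitz, $\norm x\le R'+2\Gamma/\ell$. Thus, for $w\notin D_\omega$,
\[
|\innr{p,U_w}|\le|\innr{x,U_w}|+|s_w|/\ell\le\varepsilon+\mathrm{Lip}_w(\psi_{\omega,i})/\ell ,
\]
and (G) gives \eqref{agree}. The true and surrogate runs therefore coincide with probability $1-O(1/d)$.

\emph{The error.} In the surrogate run, with final history $\omega$,
\[
\norm{\hat x-U\xi}^2\ge\sum_{w\notin D_\omega}\big(\xi_w^2-2\xi_w\innr{\hat x,U_w}\big).
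\]
The inner products have conditional mean zero, and all squared errors are at most $4\norm\xi^2$. Averaged over $U$ and the seed, the true relative error is thus at least $\E H(\omega)-O(1/d)$. The same bound holds for some fixed $U$. Now let $d\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a) and Remark~\ref{rem:iid}}

\emph{Parameters.} Fix $0<a'<a$ and an integer $J>N$. By the definition of $a$, the concave quadratic
\[
Q(b)=b\Big(\delta(1-b)-\frac b{n-1}\Big)-a'\big(\delta(1-b)+1\big)
\]
has positive discriminant $\delta^2(1+a')^2-4a'(1+\delta)(\delta+\frac1{n-1})$. Let $b$ be its maximizer, so that $Q(b)>0$. Explicitly, we set
\[
b=\frac{\delta(1+a')}{2(\delta+\frac1{n-1})}\in(0,1),\qquad r=\sqrt{\frac{a'}{n-1}},\qquad\beta=\frac b{(n-1)r}.
\]

\emph{The tree.} Let $\W$ consist of the words $w_1\cdots w_j$ over $[n]$ with $1\le j\le J$, $w_1\ne n$ and no two adjacent letters equal. There are $(n-1)^j$ words of length $j$. Let $w^-$ be $w$ without its last letter, and read $p_\emptyset$ as the constant $1$. Put $c_w=1$ if $|w|<J$, and $c_w=1-b$ if $|w|=J$. Define
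\[
\xi_w=(1-b)r^{|w|},\qquad\psi_i(p)=M\sum_{w\text{ ends in }i}r^{|w|}\max\big\{0,\ \beta p_{w^-}-c_wp_w-(1+\beta)\varepsilon\big\}.
\]
Let $g_i$ be the gradient of the affine function obtained by taking the second term in every maximum. For $|w|=j<J$, coordinate $w$ of $\sum_ig_i$ is $M(-r^j+(n-1)\beta r^{j+1})=-M\xi_w$. For $|w|=J$, it is $-Mc_wr^J=-M\xi_w$.

Next let $p=\xi-g_i/\ell$, and let $w$ end in $i$ and have length $j$. Adjacent letters differ, so each coordinate occurs in at most one term of $\psi_i$. Therefore
\[
c_wp_w\le(1-b+1/\delta)r^j,\qquad p_{w^-}\ge(1-b)r^{j-1}-\beta r^j/\delta .
\]
Using $\beta/r=b/a'$ and $\beta^2=b^2/((n-1)a')$, we get
\[
\beta p_{w^-}-c_wp_w\ge\frac{r^j\,Q(b)}{a'\delta}>0 .
\]
For small $\varepsilon$, every term of $\psi_i$ is thus positive at $p$, and $g_i=\nabla\psi_i(p)$.

\emph{Condition (P).} Let $D_\omega$ be the set of words in $\W$ that are subsequences of $\omega$. Let $\psi_{\omega,i}$ keep the terms of $\psi_i$ with $w\in D_{\omega i}$. Then $\psi_{\omega,i}\le\psi_i$. It depends only on coordinates in $D_{\omega i}$, because this set is closed under taking nonempty prefixes.

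Suppose that the term of $w$ is dropped. Then $w^-$ is not a subsequence of $\omega$, and in particular it is nonempty. It does not end in $i$, so it is not a subsequence of $\omega i$ either. Both coordinates of the term thus lie outside $D_{\omega i}$, and the term vanishes when they are at most $\varepsilon$ in absolute value. This is (P).

\emph{The hidden mass.} Fix $\omega$ of length $N$, and extend it by repeating $1,\dots,n$ forever. Take a random path with $w_0=n$ and $w_j$ uniform on $[n]\setminus\{w_{j-1}\}$. Let $t_0=0$, and let $t_j$ be the first position after $t_{j-1}$ that carries the letter $w_j$. The word $w_1\cdots w_j$ is a subsequence of $\omega$ exactly when $j\le K$, where $K=\max\{j:t_j\le N\}$. The words of length $j$ have total mass $\sum_{|w|=j}\xi_w^2=(1-b)^2(a')^j$. Hence
\begin{equation}\label{mass}
H(\omega)=\frac{\sum_{j=1}^J(a')^j\Pr(K<j)}{\sum_{j=1}^J(a')^j}=\frac{\E(a')^K-(a')^J}{1-(a')^J}.
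\end{equation}
Apply Lemma~\ref{lem:hide}, and let $J\to\infty$ and $a'\to a$. This gives $\Err_N^{\px}\ge\min_\omega\E a^K$.

Given the path so far, the $n-1$ possible values of $t_j-t_{j-1}$ are distinct positive integers. Let $Y_j$ be the rank of the realized value among them, in increasing order. The $Y_j$ are independent and uniform on $[n-1]$, and $Y_j\le t_j-t_{j-1}$. Let $K'$ be the first $j$ with $Y_1+\dots+Y_j>N$. Then $K<K'\le N+1$. By the definition of $\bar\rho$, the process $a^je^{\bar\rho(Y_1+\dots+Y_j)}$ is a martingale with mean $1$. Optional stopping yields
\[
1=\E\big[a^{K'}e^{\bar\rho(Y_1+\dots+Y_{K'})}\big]\le e^{\bar\rho(N+n)}\,\E a^K ,
\]
which proves (a).

For Remark~\ref{rem:iid}, suppose that all letters of $\omega$ after the first $n$ are independent and uniform. For any fixed path, each of them matches the next letter of the path with probability $1/n$. So $K$ is stochastically at most $n+\mathrm{Binomial}(N,1/n)$. By \eqref{mass} and the last part of Lemma~\ref{lem:hide}, the worst-case relative error is at least $a^n(1-\frac{1-a}n)^N$. In the stated limit, the equation for $a$ becomes $(1-a)^2/a=4/\delta$. \qed

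\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $s=\sqrt{1+\delta}$, $0<r<1-1/s$ and $J>N$. Take $\W=[n]\times[J]$ and $\xi_{(i,j)}=r^j$. The function $\psi_i$ depends only on block $i$, whose coordinates we write as $p_1,\dots,p_J$. Let $g_i$ equal $-M\xi$ on this block and $0$ elsewhere. The point $\xi-g_i/\ell$ has block coordinates $P_j=s^2r^j/\delta$. Define $\psi_i=\max_{j\le J+1}\pi_j$, where
\[
\pi_j(p)=M\sum_{k<j}r^k(P_k-p_k)+Msr^j(P_j-p_j),
\]
and the last term is omitted for $j=J+1$. All pieces vanish at $P$, and $\nabla\pi_{J+1}=g_i$. So $g_i\in\partial\psi_i(\xi-g_i/\ell)$.

Let $D_\omega$ contain $(i,j)$ when $i$ occurs at least $j$ times in $\omega$. If $i$ occurs $k$ times in $\omega i$, put $\psi_{\omega,i}=\max_{j\le k}\pi_j$. Its Lipschitz constant in $p_k$ is at most $Msr^k$. The points in (G) therefore satisfy $p_j\le\varepsilon+sr^j/\delta$ for $j\ge k$, and $p_j\ge-\varepsilon$ for $j>k$. For $k\le j<J$,
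\begin{align*}
\frac{\pi_{j+1}(p)-\pi_j(p)}M&=(s-1)r^j(p_j-P_j)+sr^{j+1}(P_{j+1}-p_{j+1})\\
&\le\frac{sr^{2j}}\delta\big(s^2r^2-(s-1)^2\big)+2s\varepsilon .
\end{align*}
For $j=J$ the second summand of the first line is absent, and the same bound holds. The bound is negative for small $\varepsilon$, which proves (G).

If $i$ occurs $k_i$ times in $\omega$ and $\sum_ik_i=N$, Jensen's inequality gives
\[
H(\omega)=\frac1n\sum_i\frac{r^{2k_i}-r^{2J}}{1-r^{2J}}\ge r^{2N/n}-r^{2J}.
\]
Apply Lemma~\ref{lem:hide}, and let $J\to\infty$ and $r\to1-1/s$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $n\ge3\kappa$, and put $\nu=(n-1)\bar\rho$. We have $(n-1)\delta\ge\frac45$ and $1/\delta\le2n/\kappa$. Comparing the sum that defines $\bar\rho$ with an integral gives
\[
\frac{e^\nu-1}\nu\le\frac1a\le4\Big(1+\frac1\delta\Big)\Big(1+\frac1{(n-1)\delta}\Big)\le\frac{21n}\kappa .
\]
The left side is at least $e^{\nu/2}$, so $\nu\le2\log(21n/\kappa)$. Substituting this into $e^\nu\le1+21\nu n/\kappa$ yields $\nu\le\log\frac n\kappa+\log\log\frac n\kappa+O(1)$. By Theorem~\ref{thm:lower}(a),
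\[
\Lambda^{\px}\le n\bar\rho=\nu+\frac\nu{n-1}=\nu+O(1).
\]
Theorem~\ref{thm:grad} gives $\Lambda^{\gr}\ge\log\frac{3n}{4\kappa}-1\ge\log\frac n\kappa-2$. This proves (ii).

Part (i) follows from the upper bound in (ii) and Theorem~\ref{thm:queue}.

For (iii), let $\delta\to\infty$. The root in Theorem~\ref{thm:grad} is $(1+o(1))\sqrt{3/\delta}$. Theorem~\ref{thm:lower}(b) gives $\Lambda^{\gr}\le-2\log(1-1/\sqrt{1+\delta})=(2+o(1))/\sqrt\delta$. \qed

\end{document}
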